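\documentclass[twocolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\renewcommand{\L}{\mathbf{L}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Group Symmetry and Geodesic Convexity\\ via Scalar Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the geodesic convexity of group symmetry constraints, a theorem of
Soloveychik and Wiesel that allows symmetry to be imposed on robust covariance
estimators. The usual proofs first establish that matrix powers respect the symmetry,
or that shortest paths are unique, and then deduce the theorem. In this note we give a
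one-step proof that needs neither fact. Along a geodesic $\Q_t$, each entry of
$\Q_t^{-1}\L\Q_t$, written in a suitable fixed basis, is a monotone function of $t$.
Symmetry of the endpoints gives this function equal values at $0$ and $1$, so it is
constant. The argument covers finite and infinite groups, as well as unitary and
non-orthogonal symmetries.
\end{abstract}

\section{Introduction}
Robust covariance estimators, such as Tyler's \cite{tyler}, minimize objectives that are
not convex in the ordinary sense. Many of these objectives are convex along the
geodesics of the positive definite cone \cite{wiesel,dt}. Their local minima are then
global, and this survives the addition of any geodesically convex ($g$-convex)
constraint.

Symmetry is a frequent source of constraints. Shah and Chandrasekaran \cite{shah} used
invariance under a group to regularize covariance estimates. Soloveychik and Wiesel
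\cite[Theorem 1]{sw} proved that the positive definite matrices invariant under a group
of orthogonal matrices form a $g$-convex set, and a unitary version appears in
\cite{stw}. The proof in \cite{sw} relies on the fact that functions of a matrix inherit
its commutation relations. The theorem also follows from the congruence invariance of
the matrix geometric mean \cite{bhatia}, or from the geometry of fixed point sets of
isometries \cite{dp}.

The contribution of this note is a proof that has no such preliminary result. It takes
the definition of the geodesic, writes down one identity, and observes that a monotone
function with equal end values is constant. The ingredients are classical. The diagonal
form of a geodesic is standard, see \cite[Eq.~(3)]{dt}. Comparing entries is the textbook
way to find what commutes with a diagonal matrix \cite{hj}, and splitting a
one-parameter action into scalar exponentials is familiar from Kempf and Ness \cite{kn}.
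Only their use to prove this theorem by monotonicity is, to our knowledge, new.

We first recall the definitions. Next we state and prove the theorem and compare the
proof with the earlier ones. We end with the symmetry classes that it covers.

\section{Geodesic Convexity}
Let $\mathcal{P}(p)$ be the set of real symmetric positive definite $p\times p$
matrices. Write $\M\in\mathcal{P}(p)$ as $\M=\U\D\U^T$, with $\U$ orthogonal and
$\D=\mathrm{diag}(d_1,\dots,d_p)$, $d_i>0$. By definition, $\M^t=\U\D^t\U^T$, where
$\D^t=\mathrm{diag}(d_1^t,\dots,d_p^t)$. The geodesic from $\Q_0\in\mathcal{P}(p)$ to
$\Q_1\in\mathcal{P}(p)$ is
\begin{equation}\label{geo}
\Q_t=\Q_0^{\frac12}\left(\Q_0^{-\frac12}\Q_1\Q_0^{-\frac12}\right)^t\Q_0^{\frac12},
\quad t\in[0,1].
\end{equation}
Spelling out the middle power as $\U\D^t\U^T$ and putting $\B=\Q_0^{1/2}\U$, this reads
\begin{equation}\label{diag}
\Q_t=\B\D^t\B^T,
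\end{equation}
where $\B$ is invertible and does not depend on $t$. In particular,
$\Q_t\in\mathcal{P}(p)$.

\begin{definition}
A subset of $\mathcal{P}(p)$ is $g$-convex if it contains the whole curve (\ref{geo})
whenever it contains its two endpoints.
\end{definition}

\section{Matrix Group Symmetry}
Let $\mathcal{K}$ be any set of orthogonal $p\times p$ matrices. It may be infinite and
need not be a group. The covariances having these symmetries form the set
\begin{equation}\label{FK}
\mathcal{F}(\mathcal{K})=\{\Q\in\mathcal{P}(p)\mid \L\Q\L^T=\Q,\ \forall
\L\in\mathcal{K}\}.
\end{equation}

\begin{theorem}[Soloveychik and Wiesel]\label{main}
$\mathcal{F}(\mathcal{K})$ is $g$-convex.
\end{theorem}
\begin{proof}
Let $\Q_0,\Q_1\in\mathcal{F}(\mathcal{K})$ and $\L\in\mathcal{K}$. As $\L^T=\L^{-1}$,
the constraint in (\ref{FK}) says $\Q^{-1}\L\Q=\L$. By (\ref{diag}),
\begin{equation}\label{key}
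\B^T\left(\Q_t^{-1}\L\Q_t\right)\B^{-T}=\D^{-t}\left(\B^{-1}\L\B\right)\D^{t}.
\end{equation}
The $(i,j)$ entry of the right side is a constant times $(d_j/d_i)^t$, hence monotone in
$t$. The left side has the same value at $t=0$ and $t=1$. So every entry is constant on
$[0,1]$, and $\Q_t^{-1}\L\Q_t=\L$ throughout.
\end{proof}

For comparison, we list the other proofs known to us, with the facts on which they rest.
\begin{itemize}
\item \emph{Commutation} \cite{sw}. One starts from the lemma
\begin{equation}\label{lemma}
\L\M=\M\L\ \Longrightarrow\ \L\M^s=\M^s\L
\end{equation}
for $\M\in\mathcal{P}(p)$. It is applied to $\Q_0$ with $s=\pm\frac12$, then to the
product $\Q_0^{-1/2}\Q_1\Q_0^{-1/2}$ with $s=t$, and the factors of (\ref{geo}) are
multiplied together.

\item \emph{Equivariance}. One starts from $(\L\M\L^T)^s=\L\M^s\L^T$, which expresses
that a power does not depend on the chosen eigenbasis and contains (\ref{lemma}).
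Applying it to each power in (\ref{geo}) shows that conjugating the endpoints conjugates
the geodesic. This is the shortest earlier argument we know. The formula
$\Q_t=\Q_0(\Q_0^{-1}\Q_1)^t$ leaves just one power, but calls for the same rule for
non-symmetric matrices and general similarities.

\item \emph{Uniqueness}. Conjugation by $\L$ is an isometry that fixes $\Q_0$ and
$\Q_1$, so it fixes the shortest path between them. This needs the Riemannian metric and
the theorem that (\ref{geo}) is the only shortest path \cite[Theorem 3.1]{dt}.
Alternatively, one shows that the midpoint is the only positive definite solution of
$\X\Q_0^{-1}\X=\Q_1$ \cite{bhatia}, bisects repeatedly and passes to the limit.
\end{itemize}

For $s\in[0,1]$, the lemma (\ref{lemma}) is Theorem \ref{main} itself in the case
$\Q_0=\I$. The first two proofs therefore have two stages: settle that case, typically
by diagonalizing and comparing entries, and then carry it through the nested formula
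(\ref{geo}). In (\ref{key}), one diagonalization and one comparison of entries settle
the general case, and the second stage disappears. We never need to know how $\L$
interacts with $\Q_0^{1/2}$ or with the middle factor, whether eigenvalues repeat, or
that the choice of $\U$ is immaterial. The earlier algebraic proofs are short once their
lemma is granted. The saving is that the whole theorem now takes about as much work as
that lemma alone.

\section{Examples and Applications}
We recall the structures treated in \cite{sw}, and then note two known extensions that
the same argument covers.

\subsection{Circulant and Persymmetric}
A covariance is circulant when it commutes with the cyclic shift of the coordinates, and
persymmetric when it commutes with their reversal. Both maps are orthogonal, so Theorem
\ref{main} applies with a one-element set $\mathcal{K}$.

\subsection{Proper Complex and Quaternion}
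In real coordinates, a proper complex covariance is one that commutes with
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes\I_p$. A proper
quaternion covariance is one that commutes with $\R_k\otimes\I_p$, $k=1,2,3$, where the
orthogonal $4\times4$ matrices $\R_k$ represent the imaginary units
\cite[Propositions 2 and 3]{sw}. Both classes are thus $g$-convex.

\subsection{Non-orthogonal and Unitary}
Orthogonality served only to rewrite the constraint, and the common value of
$\Q^{-1}\L\Q$ at the endpoints played no role. This gives the following statement.

\begin{prop}\label{general}
For any real $p\times p$ matrices $\L$ and $\N$, the set
$\{\Q\in\mathcal{P}(p)\mid \L\Q=\Q\N\}$ is $g$-convex. The same holds for complex $\L,\N$
and Hermitian positive definite $\Q$.
\end{prop}
\begin{proof}
Identity (\ref{key}) holds for every $\L$. If $\Q_0$ and $\Q_1$ lie in the set, its left
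side equals $\B^T\N\B^{-T}$ at $t=0$ and $t=1$, and by monotonicity on all of $[0,1]$.
Hence $\L\Q_t=\Q_t\N$. In the complex case, take $\U$ unitary and replace transposes by
conjugate transposes. The $d_i$ are still positive, so the real and imaginary parts of
each entry are monotone.
\end{proof}

Take $\N=\L^{-T}$, or $\N=\L^{-H}$ in the complex case, and intersect over $\L$. It
follows that invariance under congruence by any family of invertible matrices is a
$g$-convex constraint. This includes the unitary theorem \cite[Theorem 1]{stw}.

\end{document}
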